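# The Spectrum at Infinity: How Fast ReLU Networks Reach Their Margin Solutions

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear classifier trained on the exponential loss approaches its maximum margin direction at the rate $1/\log t$. ReLU networks also converge in direction, and Poggio et al. [1] proposed that near the limit they behave like linear networks. Here we identify the eigenvalues of the linearization at this limit and show that they set the speed of convergence. At a nondegenerate limit of a $K$-layer network the error is of order $(\log t)^{-\kappa/K}$, where $\kappa$ is the smallest positive eigenvalue. For deep linear networks the eigenvalues can only be $0,1,2$. For two-layer ReLU networks the slow ones are read off from a ratio of two kernels.

Two further results assume no nondegeneracy. For almost every dataset, every trajectory of a two-layer ReLU network that fits the data converges at least as fast as some negative power of $\log t$. That power can be arbitrarily small: for one labeling of $\pm e_1,\dots,\pm e_d$, the network reaches the global maximum margin at the exact rate $(\log t)^{-4/(d+7)}$.

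## 1 Introduction

Once a network classifies its training set correctly, gradient descent on an exponential-type loss sends the weights to infinity. A theory of this phase has to say 1) whether the *direction* of the weights converges, 2) which *solution* it selects, and 3) at what *rate*. For homogeneous networks the first two questions have general answers [3, 4].

We approach the third through a construction in [1]. There, a small weight decay $\lambda$ brings the equilibrium back from infinity, and the Hartman–Grobman theorem is used to compare the flow with that of a linear network. A topological conjugacy sees only the signs of the eigenvalues, and [1] leaves open whether the eigenvalues themselves can be matched. We ask: *what are these eigenvalues as $\lambda\to0$, and what do they control in the unregularized flow?*

## 2 The rate puzzle

For linear classifiers and almost all data, the error in direction is $O(1/\log t)$ [2], and gradient descent stays close to the regularization path [14]. Margin rates are also known for deep linear networks [5]. For ReLU networks, Lyu and Li [3] give the rates of the loss and of the norm. Ji and Telgarsky [4] prove that the direction converges, but give no rate.

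Quantitative results cover special cases, such as nearly orthogonal data with a fixed output layer [6]. The closest lower bound is a rate $\Theta(1/\log t)$ for the robustness margin of two neurons trained on two points [7]. One might therefore expect $1/\log t$ in general. We show that this already fails for four points in the plane.

We borrow several ideas. Boursier, Pesme and Dragomir [8] showed that small weight decay produces a norm-minimizing flow on a manifold of minimizers. Their setting excludes separable classification, but a flow of the same kind appears below without weight decay. Our separation of time scales follows Fenichel [16]. Our upper bound uses Hoffman's inequality in the manner of Luo and Tseng [11]; Chizat [9] proves a related inequality for regularized two-layer models at a nondegenerate optimum.

## 3 Networks and limits: definitions

Let $f(W;x)=W_K\sigma(W_{K-1}\cdots\sigma(W_1x))$ be a scalar ReLU network with $K\ge2$ layers. For data $(x_n,y_n)\in\mathbb R^d\times\{\pm1\}$, $n\le N$, put
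$$q_n=y_nf(W;x_n),\qquad \ell_n=e^{-q_n},\qquad L=\sum_n\ell_n .$$
Gradient flow is $\dot W\in-\partial L(W)$, with the Clarke subdifferential. It satisfies $\dot L=-\|\dot W\|^2$ almost everywhere. A trajectory *fits* if $L<1$ at some time. Write
$$\rho=\|W\|,\qquad \hat W=W/\rho,\qquad \gamma=\min_nq_n(\hat W),\qquad \tilde\gamma=\rho^{-K}\log(1/L).$$

We use the following results of [3, 4], which also hold when the $q_n$ are homogeneous polynomials. After a trajectory fits, $\rho$ increases, $\rho^K\asymp\log t$, and
$$\frac{d\log\tilde\gamma}{d\log\rho}\ge K\Big\|\frac{d\hat W}{d\log\rho}\Big\|^2. \tag{1}$$
Moreover $\hat W$ converges to the direction of a KKT point of $\min\frac12\|W\|^2$ subject to $q_n\ge1$.

**Patterns.** The *pattern* of $W$ lists the signs $+,0,-$ of all preactivations on the training inputs. Fix a pattern, and replace $\sigma$ by the identity at its $+$ entries and by zero elsewhere. Margins and preactivations become homogeneous polynomials. Let $\mathcal M$ be the cone on which the preactivations marked $0$ vanish.

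Changing the gates marked $0$ does not change the margins on $\mathcal M$, so it changes their gradients only in normal directions. Hence, wherever $\mathcal M$ is smooth, a trajectory that keeps this pattern follows the gradient flow of the polynomial model restricted to $\mathcal M$. We call this the *smooth flow*. Gradients and Hessians below are intrinsic to $\mathcal M$.

For two layers, write $f=\sum_ja_j\sigma(w_j\cdot x)$. Let $M_j\alpha$ be the sum of $\alpha_ny_nx_n$ over the inputs marked $+$ for neuron $j$, projected orthogonally to its inputs marked $0$. An absolutely continuous function has zero derivative almost everywhere on its zero set. So along any trajectory, for almost every $t$ and with the current pattern,
$$q=\sum_ja_jM_j^Tw_j,\qquad \dot a_j=w_j\cdot M_j\ell,\qquad \dot w_j=a_jM_j\ell. \tag{2}$$

**Regular points.** Let $W^*\in\mathcal M$ have $\min_nq_n(W^*)=1$, and let $S$ be the set of indices attaining the minimum. Let $J$ have rows $\nabla q_n(W^*)$, $n\in S$, and let $\Theta=JJ^T$ be the tangent kernel. Consider two conditions:

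- **(R1)** $\mathcal M$ is smooth near $W^*$, and $\Theta$ is invertible.
- **(R2)** $W^*=J^T\alpha$, with $\alpha_n>0$ for all $n\in S$.

Under them, $W^*$ is a critical point of $E=\frac12\|W\|^2$ on the manifold $\Gamma=\{W\in\mathcal M:q_n=1,\ n\in S\}$. The tangent space is $T=\ker J$, and the Hessian of $E$ is
$$\mathcal H=\Pi_T(I-A)|_T,\qquad A=\sum_{n\in S}\alpha_n\nabla^2q_n(W^*),$$
where $\Pi_T$ is the orthogonal projection. We call the spectrum of $\mathcal H$ the *spectrum at infinity*, and denote its smallest positive element by $\kappa$. The point $W^*$ is *regular* if also:

- **(R3)** $\mathcal H\succeq0$, and $W^*$ lies on a manifold $\mathcal C$ of critical points of $E|_\Gamma$ with $\dim\mathcal C=\dim\ker\mathcal H$.

This definition allows kinks and duplicated neurons. We say that weights *tend to* $W^*$ if $\rho\to\infty$ and $\hat W\to\hat W^*$.

The number $2$ is always in the spectrum. Indeed, the gradient of $Q=\|W_k\|^2-\|W_l\|^2$ generates a rescaling of layers, so it is tangent to $\Gamma$. Differentiating $\langle\operatorname{grad}_\Gamma E,\nabla Q\rangle=2Q$ at $W^*$ gives $\mathcal H\nabla Q=2\nabla Q$.

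## 4 Linear networks and their spectrum

With linear activations, neither the data nor the architecture can move the eigenvalues.

**Lemma 1.** *In a deep linear network, suppose $0\ne W=\sum_{n\in S}\alpha_n\nabla q_n(W)$, and define $J$ and $A$ at $W$ as above. Then $\ker J$ is invariant under $A$, and the eigenvalues of $I-A$ on it belong to $\{0,1,2\}$.*

All proofs are in the appendices.

## 5 Nonlinear dynamics at infinity

There are two steps:

(a) We identify $\mathcal H$ with the limit $\lambda\to0$ of the linearization used in [1].

(b) We show that $\mathcal H$ governs the unregularized flow, in the time $\frac1K\log\log t$.

### 5.1 Linearization with vanishing weight decay

**Lemma 2.** *Let $W_\lambda$ be critical points of $L+\lambda E$ on $\mathcal M$ that tend to a regular point $W^*$.*

1. *After division by $\lambda$, the lowest $\dim T$ eigenvalues of the Hessian at $W_\lambda$ converge to those of $\mathcal H$. The other $|S|$ tend to $+\infty$.*
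2. *The distance from $\hat W_\lambda$ to the directions in $\mathcal C$ is $O(1/\log(1/L(W_\lambda)))$.*

### 5.2 Validity without weight decay

**Lemma 3.** *Assume (R1) and (R2). Near $(W^*,0)\in\Gamma\times\mathbb R$ there is an autonomous system, of any prescribed finite smoothness,*
$$\frac{d\xi}{d\tau}=-\operatorname{grad}_\Gamma E(\xi)+O(\varepsilon),\qquad \frac{d\varepsilon}{d\tau}=-K\varepsilon, \tag{3}$$
*with the following property. Every trajectory of the smooth flow that tends to $W^*$ satisfies $\hat W=\xi/\|\xi\|+O(\varepsilon)$ and $\varepsilon\sim1/\log t$ along some orbit of (3).*

### 5.3 Main results

Linearizing (3) gives the rate at any depth.

**Theorem 1.** *Suppose a fitting trajectory eventually keeps one pattern and tends to a regular point $W^*$ with $\kappa<K$. (The inequality is automatic for $K\ge3$.)*

1. *There is $v\in\ker(\mathcal H-\kappa)$ such that*
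$$\hat W(t)=\hat W^*+(\log t)^{-\kappa/K}\,(v+o(1)).$$
*If $v\neq0$ and $2\kappa<K$, then $\gamma(\infty)-\gamma(t)\asymp(\log t)^{-2\kappa/K}$.*
2. *The points from which the smooth flow tends to such a limit with $v=0$ form a null set in $\mathcal M$.*

*Moreover, near any regular point at which no preactivation vanishes, $\mathcal C$ attracts a nonempty open set of initial conditions.*

For two layers we can compute the exponent. We can also prove an upper bound with no assumption on the pattern or the limit. Let
$$\Theta_2=\sum_j\frac{\partial q_S}{\partial a_j}\Big(\frac{\partial q_S}{\partial a_j}\Big)^T$$
be the part of $\Theta$ contributed by the output layer. Put $g_j=M_j\alpha$, with $\alpha$ extended by zero outside $S$.

**Theorem 2.** *Let $K=2$, with any width.*

1. *For Lebesgue-almost every $(x_1,\dots,x_N)$ and all labels, every fitting trajectory satisfies*
$$\|\hat W(t)-\hat W(\infty)\|=O\big((\log t)^{-c}\big)$$
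*for some $c>0$, which may depend on the trajectory.*
2. *Suppose $W^*$ satisfies (R1) and (R2), and $\|g_j\|<1$ for each neuron that vanishes at $W^*$. Then $W^*$ is regular. Within $(0,1)$, the spectrum at infinity consists of the eigenvalues of $2\Theta^{-1}\Theta_2$ and the numbers $1-\|g_j\|$ of the vanishing neurons.*

### 5.4 Why ReLU networks can be slower

Suppose no neuron vanishes, and the smallest nonzero eigenvalue $\mu$ of $\Theta^{-1}\Theta_2$ is below $1/2$. Then the rate in Theorem 1 is $(\log t)^{-\mu}$.

The slow mode moves weight between neurons and rotates them so that the support margins stay fixed. When a slight rotation suffices, the norm is almost flat along this motion and $\mu$ is small. A linear network has no such mode, because its neurons are parallel in the limit.

## 6 A solvable example

Fix $d\ge2$ and $\nu>0$. Take the points $\pm\nu e_i$ with labels $\pm1$ for $i<d$, and the two points $\pm e_d$ with label $+1$.

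Call a two-layer initialization *admissible* if $|a_j|>\|w_j\|$ for all $j$, and each training point activates some neuron whose $a_j$ has the sign of its label. If $m$ neurons are drawn independently from a density on $\{|a|>\|w\|\}$ that is even in each coordinate, this fails with probability at most $2d(3/4)^m$.

**Theorem 3.** *Put*
$$\mu=\frac{4\nu^2}{d-1+8\nu^2}.$$
*At any width and for almost every admissible initialization, gradient flow tends to a global maximum margin solution $W^*$, and*
$$\|\hat W(t)-\hat W^*\|\sim C(\log t)^{-\mu},\qquad \gamma(\infty)-\gamma(t)\asymp(\log t)^{-2\mu},$$
*with $C>0$. There are test inputs $x$ with $|f(\hat W(t);x)-f(\hat W^*;x)|\asymp(\log t)^{-\mu}$.*

For unit vectors, $\mu=4/(d+7)$. Asymptotically, halving the error then requires raising $t$ to the power $2^{(d+7)/4}$. For a linear classifier it suffices to square $t$.

**Corollary.**

1. *At every depth $K\ge2$, each number in $(0,1/K)$ is the exact exponent for some three-point dataset, for almost every initialization in a nonempty open set. Arbitrarily small exponents occur on open sets of datasets.*
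2. *Consider six hidden units and the points $e_1,\pm e_2$, all labeled $+1$. For all small $\lambda$, the loss $L+\lambda E$ has a smooth local minimum near which its gradient flow is not differentiably conjugate to the flow of $L+\lambda'E$ for any deep linear network, any three training points and any $\lambda'>0$.*

## 7 Discussion

Part 2 of the Corollary answers the matching question of [1] in the negative, for a weight decay shared by the layers. The results also limit the analogy between early stopping and regularization. At equal training loss $L$, weight decay is within $O(1/\log(1/L))$ of $\mathcal C$, while gradient flow is typically at a distance of order $(\log(1/L))^{-\kappa/K}$.

Several problems remain open:

- Theorem 1 assumes that the pattern settles and that the limit is regular. We have not proved that this is typical outside the examples.
- We do not know whether Theorem 2(1) extends to three or more layers.
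- All statements concern continuous time and the exponential loss. We do not bound the time at which the asymptotic regime begins.

---

# APPENDICES

## A Linear networks and weight decay

**Proof of Lemma 1.** Let $g=\sum\alpha_ny_nx_n$ and $\Phi=W_K\cdots W_1g$. The hypothesis reads
$$W_k=(W_K\cdots W_{k+1})^T(W_{k-1}\cdots W_1g)^T .$$
It gives $\|W_k\|^2=\Phi$ for all $k$. It also gives $W_k=\beta u_ku_{k-1}^T$, where $u_k$ is the direction of $W_k\cdots W_1g$, $u_K=1$, and $\beta^{K-2}\|g\|=1$.

Decompose a perturbation orthogonally as
$$\delta_k=\theta_ku_ku_{k-1}^T+b_ku_{k-1}^T+u_kc_{k-1}^T+Z_k,\qquad b_k,c_k\perp u_k,$$
where $u_k^TZ_k=0$ and $Z_ku_{k-1}=0$. Expanding the product,
$$\nabla q_n\cdot\delta=\beta^{K-1}y_nx_n\cdot\Big(c_0+u_0\sum_k\theta_k\Big),\qquad 
\delta\cdot A\delta=\sum_{k\ne l}\theta_k\theta_l+2\sum_{k=1}^{K-1}b_k\cdot c_k .$$
Summing the first formula against $\alpha$ shows that $\ker J$ is given by $\sum\theta_k=0$ and $c_0\perp x_n$ for $n\in S$. On this space $A$ negates the $\theta_k$, exchanges $b_k$ with $c_k$, and annihilates the rest. ∎

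**Proof of Lemma 2.** Let $s^K$ be the mean of $q_n(W_\lambda)$ over $S$, and put $U=W_\lambda/s$ and $\varepsilon=s^{-K}$. Then $U\to W^*$, and criticality reads
$$U=\sum_n\alpha_n^\lambda\nabla q_n(U),\qquad \alpha_n^\lambda=s^{K-2}\ell_n/\lambda .$$
Coefficients outside $S$ are $O(e^{-c/\varepsilon})$ times those in $S$. By (R1), $\alpha^\lambda_S\to\alpha$.

The Hessian divided by $\lambda$ is
$$I-\sum_n\alpha_n^\lambda\nabla^2q_n(U)+\varepsilon^{-1}\sum_n\alpha_n^\lambda\nabla q_n(U)\nabla q_n(U)^T .$$
Terms outside $S$ tend to zero. The rest of the last sum has rank $|S|$, its kernel tends to $T$, and its nonzero eigenvalues diverge. The min–max principle gives part 1.

By (R2), the ratios of the $\ell_n$ on $S$ are bounded. Thus $q_S(U)=\mathbf 1+O(\varepsilon)$ and $\log(1/L)\sim1/\varepsilon$. The nearest point $\xi\in\Gamma$ to $U$ therefore satisfies $\xi-U=O(\varepsilon)$ and $\operatorname{grad}_\Gamma E(\xi)=O(\varepsilon)$. By (R3), the norm of this gradient is at least a constant times $\operatorname{dist}(\xi,\mathcal C)$. ∎

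## B Analysis: the equilibrium at infinity

We need two classical results.

**Reduction theorem** [12, Ch. 5]. *Suppose each eigenvalue at an equilibrium of a sufficiently smooth vector field is zero or has negative real part. Then there are local coordinates, of any prescribed finite smoothness, in which*
$$x'=G(x),\qquad y'=(\Lambda+F(x,y))y.$$
*Here $\Lambda$ is the stable block, $F(0,0)=0$, and $\{y=0\}$ is a center manifold.*

**Hartman's theorem** [13]. *Near an equilibrium whose eigenvalues all have negative real part, a $C^2$ vector field is $C^1$-conjugate to its linear part.*

### B.1 Proof of Lemma 3

*1. Dynamics.* Let $\bar q$ be the mean of the $q_n$ over $S$, and let $\Pi$ project $\mathbb R^S$ onto $\mathbf 1^\perp$. Put
$$s=\bar q(W)^{1/K},\qquad U=W/s,\qquad \varepsilon=s^{-K},\qquad \eta=\Pi q_S(W),$$
and let $\xi$ be the nearest point of $\Gamma$ to $U$. Then $q_S(U)=\mathbf 1+\varepsilon\eta$. By (R1) and the inverse function theorem, $U$ is a smooth function of $(\xi,\varepsilon\eta)$, equal to $\xi$ when $\varepsilon\eta=0$. So $(\xi,\eta,\varepsilon)$ are coordinates. Define
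$$B=\sum_{n\in S}e^{-\eta_n}\nabla q_n(U)+\sum_{n\notin S}e^{-(q_n(U)-1)/\varepsilon}\nabla q_n(U),\qquad b=\nabla\bar q(U)\cdot B .$$
We have $\dot W=e^{-1/\varepsilon}s^{K-1}B$. In the time $du=e^{-1/\varepsilon}s^{2K-2}dt$ this becomes
$$\xi'=\varepsilon\,D\xi(U)\Big(B-\frac bKU\Big),\qquad \eta'=\Pi J(U)B,\qquad \varepsilon'=-b\varepsilon^2. \tag{4}$$
The second sum in $B$ vanishes to all orders at $\varepsilon=0$. Setting it to zero for $\varepsilon\le0$ extends (4) smoothly.

*2. Convergence of $\eta$.* Along the trajectory, $U\to W^*$ and $\varepsilon\to0$. Put
$$z=\sum_{n\in S} e^{-\eta_n}\ge1,\qquad p=e^{-\eta}/z,\qquad \pi=\alpha/\|\alpha\|_1,\qquad d\theta=z\,du .$$
Then $B/z=J^Tp+o(1)$. Since $d(1/\varepsilon)/d\theta=b/z$ is bounded, $\theta\to\infty$.

Euler's identity gives $\Theta\alpha=JW^*=K\mathbf 1$. Hence $\Psi(\eta)=\log z+\pi\cdot\eta$, whose gradient is $\pi-p$, satisfies
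$$\frac{d\Psi}{d\theta}=-(p-\pi)^T\Theta(p-\pi)+o(1).$$
On $\mathbf 1^\perp$ the function $\Psi$ is strictly convex, and it is coercive because $\pi>0$. Its gradient is therefore bounded away from zero outside each neighborhood of its minimizer $\eta^*$. It follows that $\Psi\to\min\Psi$ and $\eta\to\eta^*$.

At the limit, $e^{-\eta^*}=c\alpha$ for some $c>0$, so $B=cW^*$ and $b=cK$. Thus $(W^*,\eta^*,0)$ is an equilibrium of (4), and $\varepsilon\sim1/(cKu)$. Integrating $d(1/\varepsilon)/dt=b\,e^{-1/\varepsilon}\varepsilon^{2/K-2}$ gives $\varepsilon\sim1/\log t$.

*3. Reduced dynamics.* In the linearization of (4), the rows of $\xi$ and $\varepsilon$ vanish. The $\eta$ block is $-\Pi\Theta D$, where $D=\operatorname{diag}(c\alpha)$. The matrix $\Theta D$ has positive eigenvalues and has $\mathbf 1$ as an eigenvector. So $\Pi\Theta D$ represents its action on $\mathbb R^S/\mathbb R\mathbf 1$ and also has positive eigenvalues.

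The reduction theorem now gives a center manifold, which is a graph over $(\xi,\varepsilon)$. The trajectory is exponentially close in $u$ to the orbit on this manifold with the same $x$ coordinate. Since $\varepsilon\asymp1/u$, this error is smaller than every power of $\varepsilon$.

On the center manifold, divide the vector field by $b\varepsilon/K$. At $\varepsilon=0$, the map $D\xi$ is the orthogonal projection onto $T_\xi\Gamma$. It annihilates $B$ and sends $U$ to $\operatorname{grad}_\Gamma E$. This gives (3). ∎

### B.2 Proof of Theorem 1

The linearization of (3) at $(W^*,0)$ is block triangular, with diagonal blocks $-\mathcal H$ and $-K$. Apply the reduction theorem again. The equilibria $\mathcal C\times\{0\}$ lie in the new center manifold and, by (R3), have the same dimension. Hence $G=0$. A neighborhood is thus foliated by invariant leaves $\{x=\text{const}\}$, each containing one point of $\mathcal C$ as a hyperbolic sink.

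Apply Hartman's theorem in the leaf of $W^*$. Since $\kappa<K$, the leading eigenvalue is $-\kappa$. It is semisimple, with eigenspace $\ker(\mathcal H-\kappa)\times\{0\}$. Therefore
$$e^{\kappa\tau}(\xi-W^*)\to v_0\in\ker(\mathcal H-\kappa),$$
and $v_0=0$ only on a $C^1$ submanifold of positive codimension in the leaf.

Now $e^{-K\tau}$ is proportional to $\varepsilon\sim1/\log t$, and $T\perp W^*$. This gives the expansion of $\hat W$. The statement about the margin follows from
$$\gamma=(1+O(\varepsilon))\|\xi\|^{-K},\qquad \|\xi\|^2-\|W^*\|^2\sim\kappa\|v_0\|^2e^{-2\kappa\tau}.$$

Nearby points of $\mathcal C$ are also regular with $\kappa<K$, so the same argument applies in each nearby leaf. By Fubini's theorem, used in both sets of reduction coordinates, the points with $v=0$ are null in a neighborhood of $(W^*,\eta^*,0)$. Countably many such neighborhoods cover all the equilibria in question, and each exceptional trajectory eventually stays in one of them. The integer-time maps of the smooth flow are local diffeomorphisms, so they pull null sets back to null sets. This proves part 2.

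Finally, take a point close to $(W^*,\eta^*,0)$ whose center orbit has $\varepsilon>0$. Such points form an open set. By the two normal forms, the orbit stays close and converges to an equilibrium over $\mathcal C$. Its own $\varepsilon$ is positive, by the comparison in Step 3. If no preactivation vanishes at $W^*$, it is a trajectory of the ReLU network. ∎

## C Analysis: two-layer networks on generic data

We prove Theorem 2(1). For any sign vector $P\in\{+,0,-\}^N$, define $M_P$ as in Section 3.

**Lemma 4.** *Almost every dataset has the following property. Let $\alpha$ be supported in a set $S$, and let $\mathcal A\subset\mathcal B$ be sets of sign vectors with $\|M_P\alpha\|=1$ for all $P\in\mathcal B$. Put $h_P=M_P^TM_P\alpha$. If the span of $\{h_P|_S:P\in\mathcal A\}$ contains $\mathbf 1$, then it contains $h_P|_S$ for every $P\in\mathcal B$.*

*Proof.* Fix the data, $S$, $\mathcal A$, $\mathcal B$, and integers $k<k'$. Consider those $\alpha\in\mathbb R^S$ that satisfy the norm conditions and for which the spans over $\mathcal A$ and $\mathcal B$ have dimensions $k$ and $k'$. Let $Y$ be the union of their spans over $\mathcal A$.

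The vector $h_P|_S$ is the gradient of $\frac12\|M_P\alpha\|^2$. So these $\alpha$ lie locally in manifolds of dimension $|S|-k'$. Hence $Y$ is covered by countably many smooth images of manifolds of dimension $|S|-k'+k<|S|$, and is null.

Replacing $x_n$ by $c_nx_n$, with $c_n>0$, replaces $M_P$ by $M_P\operatorname{diag}(c)$. The property can fail for the rescaled data only if $(1/c_n)_{n\in S}$ lies in one of finitely many null sets $Y$. The set of bad datasets is semialgebraic, hence measurable, and Fubini's theorem in polar coordinates shows that it is null. ∎

Fix such a dataset and a fitting trajectory. Put $\tau=\log\rho$, $r=\|d\hat W/d\tau\|$, $\gamma^*=\gamma(\infty)$ and $\Delta=\gamma^*-\gamma$.

**Lemma 5.** *There is $C$ such that $\Delta\le C(r^2+\rho^{-2})$ for almost every large $t$.*

*Proof.* In this proof $a_j,w_j,q$ refer to $\hat W$, while $\ell$ is evaluated at $W$. Set $\alpha=\ell/(2\ell\cdot q)$ and $g_j=M_j\alpha$. Since $\dot\tau=2\ell\cdot q$, equation (2) gives
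$$r^2=\sum_j\Big(\|a_jg_j-w_j\|^2+(g_j\cdot w_j-a_j)^2\Big).$$
We have $\alpha\cdot q=\frac12$ and $\ell_n(q_n-\gamma)\le\rho^{-2}\max_i\ell_i$. Since $\gamma$ is bounded away from zero,
$$\gamma\|\alpha\|_1=\tfrac12+O(\rho^{-2}). \tag{5}$$

Suppose the lemma fails. Then there are times tending to infinity at which (2) holds, $\Delta>0$, and $r^2+\rho^{-2}=o(\Delta)$. Pass to a subsequence on which the pattern is constant and $\alpha\to\alpha^*$. Stars denote limits. Put
$$m_j=a_j^2,\quad \delta_j=\|g_j\|^2-1,\quad \mathcal A=\{j:a_j^*\ne0\},\quad \mathcal B=\{j:\|g_j^*\|=1\},\quad S=\{n:q_n^*=\gamma^*\}.$$
By (5), $2\gamma^*\|\alpha^*\|_1=1$, and $\alpha^*$ is supported in $S$.

*1. Approximate stationarity.* We have
$$a_j\delta_j=g_j\cdot(a_jg_j-w_j)+(g_j\cdot w_j-a_j)=O(r).$$
Thus $\mathcal A\subset\mathcal B$ and $\delta_j=O(r)$ on $\mathcal A$. Outside $\mathcal B$, both $a_j$ and $w_j$ are $O(r)$.

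Because $\|\hat W\|=1$, every $\beta\in\mathbb R^N$ satisfies
$$1-2\beta\cdot q=\sum_j\Big(\|w_j-a_jM_j\beta\|^2+m_j(1-\|M_j\beta\|^2)\Big).$$
Taking $\beta=\alpha$ and then $\beta=\alpha^*$ gives
$$\sum_{j\in\mathcal B}m_j\delta_j=O(r^2), \tag{6}$$
$$\sum_{j\in\mathcal B}\|w_j-a_jg_j^*\|^2+2\alpha^*\cdot(q-\gamma\mathbf 1)=\Delta/\gamma^*+O(r^2). \tag{7}$$

*2. A nearby feasible point.* Let $H$ have columns $M_j^Tg_j^*$, $j\in\mathcal B$. By (7), $Hm=q+O(\sqrt\Delta)$, and $q_n=\gamma^*+O(\Delta)$ on the support of $\alpha^*$. Consider the linear system
$$(H\hat m)_n\ge\gamma^*\ \text{ for all }n,\quad\text{with equality when }\alpha_n^*>0 .$$
It is solved by $m^*$, and $m$ violates it by $O(\sqrt\Delta)$. Hoffman's inequality [10] states that the distance to the solution set of a fixed feasible linear system is at most a constant times the violation. So there is a solution $\hat m=m+O(\sqrt\Delta)$.

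We have $(Hm^*)_S=\gamma^*\mathbf 1$, with $m^*$ supported on $\mathcal A$. By Lemma 4, every column of $H$ agrees on $S$ with a combination of the columns in $\mathcal A$. We can therefore reset $\hat m_j=m_j$ on $\mathcal B\setminus\mathcal A$, and restore $(H\hat m)_S$ by changes of size $O(\sqrt\Delta)$ on $\mathcal A$.

Since $\hat m\to m^*$, eventually the constraints outside $S$ hold and $\hat m\ge0$. Also $\sum_j\hat m_j=\alpha^*\cdot H\hat m=\frac12$.

*3. Comparison.* Using $g_j\cdot g_j^*\le1+\delta_j/2$ on $\mathcal B$, and then (6),
$$\gamma^*\|\alpha\|_1\le\alpha\cdot H\hat m=\sum_{j\in\mathcal B}\hat m_j\,g_j\cdot g_j^*\le\frac12+\frac12\sum_{j\in\mathcal B}\hat m_j\delta_j=\frac12+O(r^2+r\sqrt\Delta).$$
The last step uses that $\hat m-m$ is supported on $\mathcal A$, where $\delta_j=O(r)$. Subtracting (5) gives $\Delta\|\alpha\|_1=o(\Delta)$, a contradiction. ∎

**Proof of Theorem 2(1).** Let $D=\gamma^*-\tilde\gamma$, so that $0\le D\le\Delta+\rho^{-2}\log N$. By (1) and Lemma 5,
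$$\frac{dD}{d\tau}\le-c_1r^2\le-c_2D+Ce^{-2\tau}.$$
Thus $D$ decays exponentially in $\tau$. By the Cauchy–Schwarz inequality, the length of the path of $\hat W$ on $[\tau,\tau+1]$ is at most $\sqrt{D(\tau)/c_1}$. Summing over these intervals and using $e^{2\tau}\asymp\log t$ proves the claim. ∎

## D Analysis: the two-layer spectrum

**Proof of Theorem 2(2).** Condition (R2) says that $w_j=a_jg_j$ and $a_j=g_j\cdot w_j$. So $\|g_j\|=1$ for every nonzero neuron. The operator $A$ is block diagonal, with blocks
$$\begin{pmatrix}0&g_j^T\\ g_j&0\end{pmatrix}.$$
The coordinates of a vanishing neuron lie in $T$. They contribute the eigenvalues $1\pm\|g_j\|$ and possibly $1$.

For a nonzero neuron, $r_j^\pm=(1,\pm g_j)/\sqrt2$ are unit eigenvectors of $A$ with eigenvalues $\pm1$, and
$$Jr_j^-=0,\qquad Jr_j^+=\sqrt2\,\partial q_S/\partial a_j .$$
Each $r_j^-$ contributes the eigenvalue $2$. Let $R$ have columns $r_j^+$, so that $JR(JR)^T=2\Theta_2$. On the remaining part of $T$,
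$$\mathcal H=I-\Pi_TRR^T\Pi_T .$$
The matrix $\Pi_TRR^T\Pi_T$ has the same nonzero eigenvalues as
$$R^T\Pi_TR=I-(JR)^T\Theta^{-1}JR .$$
So on this part of $T$, the eigenvalues of $\mathcal H$ other than $1$ are those of $(JR)^T\Theta^{-1}JR$ other than $1$, with multiplicity. They are nonnegative, and the nonzero ones are those of $2\Theta^{-1}\Theta_2$. If $\Theta_2\beta=\mu\Theta\beta$ with $\beta\neq0$ and $0<\mu<\frac12$, a corresponding eigenvector is
$$\Pi_TRR^TJ^T\beta=(RR^T-2\mu I)J^T\beta. \tag{8}$$

In particular, $\dim\ker\mathcal H=\dim\ker JR$. For small $c\in\ker JR$, multiply each nonzero neuron by $\sqrt{1+c_j/a_j}$. This preserves $q_S$ and (R2), so it gives the manifold required in (R3). ∎

## E Analysis: the example

### E.1 Proof of Theorem 3

*1. The pattern settles.* We may assume that no coordinate vanishes initially. By (2), $a_j^2-\|w_j\|^2$ is conserved. So $a_j$ keeps its sign and stays away from zero. While neuron $j$ is active on $x_n$,
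$$\frac d{dt}(w_j\cdot x_n)=a_jy_n\ell_n\|x_n\|^2 .$$
Call the activation *right* if $a_jy_n>0$, and *wrong* otherwise. Right activations persist. A wrong one can end in two ways:

- For $i<d$, both one-sided velocities at $w_{ji}=0$ have the sign of $a_j$. The coordinate crosses zero and a right activation begins.
- For $i=d$, we must have $a_j<0$. Both velocities point towards zero, and $w_{jd}$ stays there.

Each point has a right activation, so $\dot L\le-c\max_n\ell_n^2\le-c'L^2$ and the trajectory fits. If $\int\ell_n\,dt$ were finite, every $\sigma(w_j\cdot x_n)$ would be $o(\rho)$. Then $q_n=o(\rho^2)$, contradicting (1). So all these integrals diverge, and every wrong activation ends in finite time.

Three nonempty groups remain. Groups $+$ and $-$ have $a_j>0$, $w_{ji}>0$ for $i<d$, and $\pm w_{jd}>0$. Group $0$ has $a_j<0$, $w_{ji}<0$ for $i<d$, and $w_{jd}=0$. The cone $\mathcal M$ is a linear subspace.

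*2. The limit.* For each group $G$, put $V_G=\sum_{j\in G}a_jw_j$ and $m_G=\sum_{j\in G}a_j^2$. The margins are
$$\nu(V_++V_-)_i,\qquad \nu(V_0)_i\quad(i<d),\qquad \pm(V_\pm)_d .$$
By [3, 4], the trajectory tends to a KKT point $W^*$ of this polynomial model. There $w_j=a_jg_G$ and $V_G=m_Gg_G$, where, in terms of the multipliers,
$$g_\pm=(\nu\alpha^+,\pm\omega_\pm),\qquad g_0=(\nu\alpha^-,0).$$
Feasibility forces every $m_G$ and every multiplier to be positive. Hence $\|g_G\|=1$ and all margins equal $1$. It follows that $\omega_+=\omega_-=:\omega$ and $m_\pm=1/\omega$, and that
$$V_\pm=\Big(\frac{\mathbf 1}{2\nu},\pm1\Big),\qquad \omega^{-2}=1+\frac{d-1}{4\nu^2}.$$

The margins are independent linear forms in the $V_G$, and $W\mapsto(V_G)$ is a submersion at $W^*$. So (R1) and (R2) hold. Orthogonal mixing of the neurons within a group is an isometric symmetry of the polynomial model, and it can make all of them nonzero. Theorem 2(2) therefore shows that $W^*$ is regular and determines its spectrum.

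Since $\|g_G\|=1$, we have $|\sum_n\alpha_ny_n\sigma(w\cdot x_n)|\le\|w\|$ for all $w$. Thus every two-layer ReLU network with margins at least $1$ satisfies
$$\|\alpha\|_1\le\sum_j|a_j|\|w_j\|\le E .$$
Equality holds at $W^*$, which is therefore a global optimum.

*3. The exponent.* We have $\Theta=\Theta_1+\Theta_2$, where
$$\Theta_1=\sum_Gm_GM_G^TM_G,\qquad \Theta_2=\sum_Gm_GM_G^Tg_Gg_G^TM_G .$$
The rank of $\Theta_2$ is at most three. The restriction of $\alpha$ to either class is mapped by each $M_G$ to $g_G$ or to $0$. This gives two eigenvectors of $\Theta^{-1}\Theta_2$ with eigenvalue $\frac12$.

Let $\beta$ equal $\pm1$ at the points $\pm e_d$ and $0$ elsewhere. Then $M_\pm\beta=e_d$ and $M_0\beta=0$, so
$$\Theta_1\beta=\omega^{-1}\beta,\qquad \Theta_2\beta=\omega\beta .$$
The third eigenvalue is $\omega^2/(1+\omega^2)=\mu<\frac12$. Thus $\kappa=2\mu$, and this eigenvalue is simple.

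On a neuron of group $+$, the eigenvector (8) equals $a_j\big(\omega(1-2\mu),\ \omega g_+-2\mu e_d\big)$. It increases the first $d-1$ coordinates of $V_+$ and leaves the last one fixed. Take $x=e_d+\delta\sum_{i<d}e_i$ with small $\delta>0$. Among the nonzero neurons of $W^*$, exactly those of group $+$ are active on $x$, and the others are strictly inactive. Hence
$$f(\hat W;x)=V_+(\hat W)\cdot x+O(\|\hat W-\hat W^*\|^2).$$
All the claimed rates now follow from Theorem 1, provided $v\ne0$.

*4. Almost every initialization has $v\ne0$.* Call an admissible state *bad* if its trajectory has $v=0$. Between the events of Step 1, the state moves in a region that is open in a coordinate subspace. Its vector field extends smoothly to the whole subspace. We show that the bad states are null in each region, by induction on the number of wrong activations. If there are none, this is Theorem 1(2).

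Otherwise the trajectory exits through a hyperplane $w_{ji}=0$. The orbits of a smooth field through a null subset of a hyperplane fill a null set. So we may ignore simultaneous exits, and it suffices to show that the bad states are null in each exit face.

For $i=d$, the face is itself a region with fewer wrong activations. For $i<d$, the field of the next region is transverse to the face. A bad set of positive measure in the face would then sweep out a bad set of positive measure in that region, contradicting the induction hypothesis. ∎

### E.2 Proof of the Corollary

Take $d=2$, and delete the negative point and group $0$. The computations of Steps 2 and 3 apply to the remaining groups. When all $a_j$ are positive, no preactivation vanishes at $W^*$.

*Part 1.* With one neuron per group, $\mathcal H\succ0$ and $\kappa=2\mu$. As $\nu$ varies, $\kappa$ takes every value in $(0,1)$.

Add $K-2$ layers of width one, with weights $b_k>0$. The new constraint manifold is parametrized by $\big((\prod b_k)^{-1/2}\xi,\ b\big)$, with $\xi$ in the two-layer manifold $\Gamma$. It has a critical point with $\xi=W^*$ and equal layer norms, at which (R1) and (R2) hold.

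At this point the metric and the Hessian have no cross terms between $\xi$ and $b$, because $W^*\perp T$. Their $\xi$ blocks are both divided by $\prod b_k$. The $b$ directions are layer rescalings, with eigenvalue $2$. So $\kappa$ is unchanged, and Theorem 1 applies. Since $\mathcal H\succ0$, the regular point persists under small changes of the data, and $\kappa$ varies continuously.

*Part 2.* Take $\nu=1$ and three neurons per group. By Appendix D, the eigenvalues $0,\frac89,1,2$ of $\mathcal H$ have multiplicities $4,1,4,6$.

Let $W_\lambda$ minimize $L+\lambda E$ in the polynomial model. As $\lambda\to0$ its loss tends to zero, and it minimizes $L$ on its own sphere. Since $|\gamma-\tilde\gamma|\le\rho^{-2}\log N$, its direction accumulates only at maximum margin points, as in [15]. By mixing within the groups we may take the three neurons of each group to be equal, with $a_j>0$. Then $W_\lambda$ tends to a regular point without kinks, and for small $\lambda$ it is a local minimum for the ReLU network.

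By Lemma 2, its Hessian has four disjoint clusters of positive eigenvalues, of sizes $1,4,6,3$. Whatever $\lambda'$ is, at least four eigenvalues lie outside $\{0,\lambda',2\lambda'\}$.

At a nonzero critical point of a regularized linear network on three points, the Hessian is $\lambda'(I-A)+J^TDJ$, where $D$ is diagonal and $J$ has three rows. By Lemma 1, at most three of its eigenvalues lie outside $\{0,\lambda',2\lambda'\}$. At $W=0$ it has at most three distinct eigenvalues. A differentiable conjugacy preserves the eigenvalues at an equilibrium, so none exists. ∎
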